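# When can the covariance of empirical functionals of an inhomogeneous point process be estimated without higher-order assumptions?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Point processes; Covariance estimation; Ergodicity; Spectral measure; Confidence intervals

**Abstract.** We consider the covariance of two sums $\sum f(u)$ and $\sum h(u)$ over a second-order reweighted stationary point process with parametric intensity $\rho$ and pair correlation function $g$. We assume that $f,h,\rho,1/\rho$ are bounded and Lipschitz in the parameter, that the parameter is known or estimated at the root-volume rate, that edge effects vanish, and that $f\rho$ and $h\rho$ have a limiting cross-spectral measure $\mu$. We prove that one estimator can be consistent for all thinned stationary ergodic processes with integrable $g-1$ if and only if $\mu$ is absolutely continuous. In that case we give an estimator that needs no bandwidth and no moment beyond the second. Otherwise, every estimator that is consistent under finite-range dependence fails for a fixed strongly mixing process with $g\equiv1$. We also show that, on windows whose volume is comparable to that of a circumscribed ball, no confidence interval of root-volume length for the level of the intensity is asymptotically valid for every strongly mixing process with compactly supported $g-1$.

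## 1. Introduction

Standard errors for a fitted intensity model require the covariance of statistics of the form

$$\sum_{u\in\mathbf X_W}f(u)\quad\text{and}\quad\sum_{u\in\mathbf X_W}h(u),$$

where $\mathbf X_W$ is a point process observed in a window $W\subset\mathbb R^d$. This covariance involves only the intensity $\rho$ and the pair correlation function $g$. It can be estimated without a model for $g$ by block resampling (Guan and Loh, 2007; Biscio and Waagepetersen, 2019), or by the kernel method of Heinrich and Prokešová (2010), which Coeurjolly and Guan (2014) extended to general $f,h$ and parametric intensities. Consistency proofs for such estimators rest on conditions beyond the second order, such as integrable fourth-order cumulants or mixing rates. By contrast, ergodicity suffices to estimate the $K$-function.

We ask for which $f$ and $h$ these extra conditions can be dropped. Under the regularity assumptions of Section 2, they can be dropped exactly when the cross-spectral measure of $f\rho$ and $h\rho$ is absolutely continuous. When this measure has a singular part, consistency is impossible even over strongly mixing processes with bounded product densities and compactly supported $g-1$. If moreover $f=h$, there is not even a stochastically bounded upper confidence limit for the variance. For the level of the intensity, observed on regularly shaped windows, we also rule out all asymptotically valid confidence intervals of root-volume length, however they are constructed.

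The closest positive result is due to Robinson (1998). He gave sufficient conditions under which standard errors of slopes in time series regression can be estimated without smoothing, by combining the autocovariances of the regressors with those of the errors. Our estimator adapts his idea, and our main contribution is the converse.

The closest negative results concern estimation of a spectral density at one frequency. Pötscher (2002) showed that this problem is ill-posed in the minimax sense. Müller (2007) and Kojevnikov and Song (2023) defeat variance estimators along sequences of models. Mastrilli (2025) found the minimax rate for stationary point processes under cumulant bounds. In these results the unfavourable model may change with the sample size, so they do not exclude a procedure that works for every fixed process. Our results exclude such procedures, and identify the functionals for which the obstruction occurs.

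The counterexamples are sums of independent layers at increasing scales, in the spirit of Herrndorf's (1983) counterexample to the central limit theorem. The scales are chosen against the given estimator, as in Adams and Nobel (1998). Non-Poisson processes with $g\equiv1$ go back to Baddeley and Silverman (1984). For a different intermittency phenomenon, concerning hyperuniformity, see Björklund (2026).

Section 2 sets out the framework, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

## 2. Background and notation

Let $\mathbf X$ be a simple point process on $\mathbb R^d$ with intensity $\rho(\cdot;\theta^\star)$, where $\theta^\star$ belongs to an open set $\Theta\subset\mathbb R^p$. We omit the argument $\theta^\star$ when no confusion can arise. The process is second-order intensity reweighted stationary (SOIRWS) if its second product density is $\rho(u)\rho(v)g(u-v)$ (Baddeley et al., 2000). Put $\gamma=g-1$ and $\bar\rho=\sup_u\rho(u)$. We write $\mathcal Fb(\xi)=\int b(z)e^{-2\pi i\xi\cdot z}dz$.

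Given bounded Borel windows $W_n$ of positive volume, the target is

$$c_n=|W_n|^{-1}\operatorname{Cov}\Big[\sum_{u\in\mathbf X_{W_n}}f(u;\theta^\star),\sum_{u\in\mathbf X_{W_n}}h(u;\theta^\star)\Big].$$

Campbell's formulae give $c_n=c_n^0+\int a_n\gamma$. Here $c_n^0=|W_n|^{-1}\int_{W_n}fh\rho$, and $a_n(\cdot;\theta)$ is the even part of

$$z\mapsto|W_n|^{-1}\int_{W_n\cap(W_n-z)}(f\rho)(u;\theta)\,(h\rho)(u+z;\theta)\,du.$$

We use three assumptions, none of which concerns the dependence in $\mathbf X$.

**[A1]** For every $z$, $\omega_n(z):=|W_n\cap(W_n-z)|/|W_n|\to1$. In particular $|W_n|=\int\omega_n\to\infty$.

**[A2]** The functions $f,h,\rho,1/\rho$ are bounded on $\mathbb R^d\times\Theta$, and Lipschitz in $\theta$ uniformly in $u$.

**[A3]** For every $\theta$ there is a finite symmetric signed measure $\mu_\theta$ such that $a_n(z;\theta)\to a(z;\theta)=\int e^{2\pi i\xi\cdot z}\mu_\theta(d\xi)$ for almost every $z$.

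Assumption [A3] is a version of Grenander's (1954) condition on regressors. If $f=h$, then $\mu_\theta\ge0$. Let $\mu_\theta(d\xi)=\varphi_\theta(\xi)d\xi+\mu^s_\theta(d\xi)$ be the Lebesgue decomposition.

When $\gamma$ is integrable, dominated convergence gives

$$c_n-c_n^0\to\int\mathcal F\gamma\,d\mu. \tag{1}$$

Also, for bounded complex $k$ with bounded support,

$$\mathrm E\Big|\sum_{u\in\mathbf X}k(u)-\int k\rho\Big|^2\le(\bar\rho+\bar\rho^2\|\gamma\|_1)\int|k|^2. \tag{2}$$

A stationary process $\mathbf Y$ is *strongly mixing* if $\alpha(\ell,R)\to0$ as $R\to\infty$ for each $\ell<\infty$. Here $\alpha(\ell,R)$ is the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over events $A_i\in\sigma(\mathbf Y\cap D_i)$ and Borel sets with $|D_1|\le\ell$ and $d(D_1,D_2)>R$. A process or random field has *finite range* if its restrictions to sets further apart than some fixed distance are independent. A *thinning* of a stationary process of intensity $\lambda\ge\bar\rho$ retains its points independently with probabilities $\rho(u)/\lambda$.

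For a given $\theta^\star$ we define three classes.

- $\mathcal P_{\rm erg}$ consists of the SOIRWS processes with integrable $\gamma$ such that, for all $b\in C_c^\infty$,
$$\frac1{|W_n|}\sum_{u,v\in\mathbf X_{W_n}}^{\ne}\frac{b(u-v)}{\rho(u)\rho(v)}\to\int bg\quad\text{in probability.} \tag{3}$$
- $\mathcal P_{\rm mix}$ consists of the thinnings of stationary strongly mixing processes whose $l$th product densities are bounded by $C^l$ for some $C$, and for which $g=1$ outside a bounded set.
- $\mathcal P_{\rm fin}\subset\mathcal P_{\rm mix}$ is obtained by requiring the stationary process to have finite range.

Condition (3) is the law of large numbers behind the inhomogeneous $K$-function estimator. At the other extreme, members of $\mathcal P_{\rm fin}$ have integrable cumulants of all orders, and mixing coefficients that vanish at large distances.

**Lemma 1.** *Under [A1] and [A2], every thinning of a stationary ergodic process with integrable $\gamma$ belongs to $\mathcal P_{\rm erg}$. In particular, $\mathcal P_{\rm mix}\subset\mathcal P_{\rm erg}$.*

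A *statistic* is a measurable function of $\mathbf X_{W_n}$ and of independent auxiliary randomness, such as the Poisson dummy points of Coeurjolly and Guan (2014). The functions $f,h,\rho$ are regarded as known. An estimator $T_n$ is *consistent* if $T_n-c_n\to0$ in probability.

## 3. Main results

### 3.1. The absolutely continuous part can be estimated

Define

$$\Delta_n(\xi;\theta)=|W_n|^{-1/2}\Big\{\sum_{u\in\mathbf X_{W_n}}\frac{e^{-2\pi i\xi\cdot u}}{\rho(u;\theta)}-\int_{W_n}e^{-2\pi i\xi\cdot u}du\Big\},$$

$$J_n(\xi;\theta)=|\Delta_n(\xi;\theta)|^2-|W_n|^{-1}\sum_{u\in\mathbf X_{W_n}}\rho(u;\theta)^{-2}.$$

Let $\hat\theta_n$ be an estimator of $\theta^\star$. Following Le Cam's discretization device, let $\tilde\theta_n$ be a nearest point to it in $|W_n|^{-1/2}\mathbb Z^p$. Set $\hat c_n=0$ if $\tilde\theta_n\notin\Theta$, and otherwise

$$\hat c_n=|W_n|^{-1}\sum_{u\in\mathbf X_{W_n}}(fh)(u;\tilde\theta_n)+\int J_n(\xi;\tilde\theta_n)\,\varphi_{\tilde\theta_n}(\xi)\,d\xi.$$

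**Theorem 1.** *Assume [A1]–[A3]. If $\mathbf X\in\mathcal P_{\rm erg}$ and $\hat\theta_n-\theta^\star=O_P(|W_n|^{-1/2})$, then*

$$\hat c_n-c_n\to-\int\mathcal F\gamma\,d\mu^s\quad\text{in probability.}$$

*In particular, $\hat c_n$ is consistent if $\mu$ is absolutely continuous. One may replace $\varphi_\theta$ by deterministic functions $\varphi_{n,\theta}$ such that $\|\varphi_{n,\theta_n}-\varphi_{\theta^\star}\|_1\to0$ whenever $\theta_n\to\theta^\star$.*

The last sentence allows $\varphi_\theta$ to be approximated from the covariates in $W_n$. The requirement on this approximation does not involve $\mathbf X$.

### 3.2. The singular part cannot be estimated

**Theorem 2.** *Assume [A1]–[A3] and $\mu^s\ne0$. Let $T_n$ be an estimator, possibly using $\theta^\star$, that is consistent for every process in $\mathcal P_{\rm fin}$. Then there are $\mathbf X\in\mathcal P_{\rm mix}$ with $g\equiv1$, a number $e\neq0$ and a subsequence $(n_k)$ such that*

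$$T_{n_k}-c_{n_k}\to-e\quad\text{in probability.}$$

*If $f=h$, then $e>0$, so the variance is underestimated.*

This process has exactly the first two moments of a Poisson process, so the failure has nothing to do with slow decay of $g-1$. Theorems 1 and 2 answer our question.

**Corollary 1.** *Assume [A1]–[A3], and suppose that $\theta^\star$ is known or has a $|W_n|^{1/2}$-consistent estimator on $\mathcal P_{\rm erg}$. The following are equivalent.*

1. *The measure $\mu$ is absolutely continuous.*
2. *Some estimator of $c_n$ is consistent for every process in $\mathcal P_{\rm erg}$.*
3. *Some estimator of $c_n$ is consistent for every process in $\mathcal P_{\rm mix}$.*

### 3.3. Conservative bounds and confidence intervals

One might settle for a statistic that overestimates the variance by a bounded amount. This is impossible too.

**Theorem 3.** *Assume [A1]–[A3], $f=h$ and $\mu^s\ne0$. If the statistics $U_n$ are $O_P(1)$ for every process in $\mathcal P_{\rm mix}$, then*

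$$\inf_{\mathbf X\in\mathcal P_{\rm mix}}\ \liminf_{n\to\infty}P(c_n\le U_n)=0.$$

One might also bypass variance estimation, for instance by self-normalization. The next result covers every such method for the level of the intensity.

**Theorem 4.** *Let $\rho(u;\theta)=\theta\rho_0(u)$ with $\theta\in(1,2)$, where $\rho_0>0$ is known and $\rho_0,1/\rho_0$ are bounded. Assume $|W_n|\to\infty$ and $(\operatorname{diam}W_n)^d=O(|W_n|)$. Let $I_n$ be confidence intervals whose length is $O_P(|W_n|^{-1/2})$ for every $\theta^\star$ and every process in $\mathcal P_{\rm mix}$. Then*

$$\inf_{\theta^\star}\ \inf_{\mathbf X\in\mathcal P_{\rm mix}}\ \liminf_{n\to\infty}P(\theta^\star\in I_n)=0.$$

In both theorems the process is fixed before $n$ tends to infinity, and the $O_P$ bounds may depend on it. The order of length in Theorem 4 is sharp. Indeed, by (2), $\hat\theta_n=\#\mathbf X_{W_n}/\int_{W_n}\rho_0$ is $|W_n|^{1/2}$-consistent on the whole class. Hence $\hat\theta_n\pm\ell_n|W_n|^{-1/2}$ has coverage tending to one for any $\ell_n\to\infty$.

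## 4. Examples

Let $W_n=[-n,n]^d$. Suppose that $f,h,\rho$ satisfy [A2] and depend on $u$ through a fixed realization of a measurable stationary ergodic covariate field. By the ergodic theorem, [A3] holds for almost every realization, and $a$ is the even part of $z\mapsto\mathrm E[(f\rho)(0)(h\rho)(z)]$. Expectations in this section refer to the covariate field.

**Counts.** If $f,h,\rho$ are nonzero constants, then $\mu$ is an atom at the origin. So the asymptotic variance studied by Heinrich and Prokešová (2010) cannot be estimated consistently over $\mathcal P_{\rm mix}$.

**Log-linear intensities.** If the cross-covariance function of $f\rho$ and $h\rho$ is square integrable, Plancherel's theorem gives

$$\mu^s=\mathrm E(f\rho)\,\mathrm E(h\rho)\,\delta_0.$$

Take $\rho=\exp\{\theta^\top x(u)\}$ with $\Theta$ and $x=(1,x_1,\dots,x_{p-1})^\top$ bounded, and with $\Sigma=\mathrm E(\rho xx^\top)$ invertible. The Poisson log-likelihood is concave and its Hessian does not depend on $\mathbf X$. Thus (2) alone shows that its maximizer is $|W_n|^{1/2}$-consistent and asymptotically linear, with influence functions $f_j=(\Sigma^{-1}x)_j$, $0\le j<p$.

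Since $\mathrm E(\rho x)$ is the first column of $\Sigma$, we have $\mathrm E(f_j\rho)=\mathbf 1\{j=0\}$. Under the square integrability condition, therefore, *every entry of the sandwich covariance matrix can be estimated over $\mathcal P_{\rm erg}$, except the variance of the intercept.*

**Slowly decorrelating covariates.** If $a(z)=O(\|z\|^{-\beta})$ with $\beta>d/2$, then $\mu$ is absolutely continuous. This threshold cannot be lowered. For $0<\beta<d/2$ there is a singular symmetric probability measure $\pi$ whose Fourier transform is $O(\|z\|^{-\beta})$; such measures are carried by Salem sets (Kahane, 1985). Let $G$ be a centred Gaussian field with spectral measure $\pi$. It is ergodic because its covariance tends to zero. For $\rho=1$ and $f=h=\sin G$, we get $\mu=e^{-1}(\pi+\pi^{*3}/3!+\cdots)$. Then $a(z)=O(\|z\|^{-\beta})$ and $\mu$ has no atoms, yet Theorems 2 and 3 apply.

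## Appendix A. Proofs of the positive results

### A.1. Proof of Lemma 1

Let $\mathbf Y$ be the stationary process, and let $b$ vanish outside the ball $\mathcal B(0,R)$. We modify the left side of (3) twice.

First, drop the restriction $v\in W_n$. The change in $L^1$ is at most $\int|b|g(1-\omega_n)$, which tends to zero. Second, keep only those $u$ for which $\mathcal B(u,2R)$ contains at most $m$ points of $\mathbf Y$. By stationarity and dominated convergence, the change in $L^1$ tends to zero as $m\to\infty$, uniformly in $n$.

Given $\mathbf Y$, the remaining sum has at most $m\,\#\mathbf Y_{W_n}$ bounded terms, each sharing a point with at most $m^2$ others. After division by $|W_n|$, its expected conditional variance is $O(m^3/|W_n|)$.

Its conditional mean is $Q_m(W_n)/|W_n|$, where $Q_m$ is a signed random measure that is a shift-covariant function of $\mathbf Y$, and $|Q_m|$ has finite intensity. By [A1], $Q_m(W_n)$ differs from $\int_{W_n}Q_m(u+[0,1]^d)du$ by $o(|W_n|)$ in $L^1$. The mean ergodic theorem holds along any sequence satisfying [A1]. It shows that $Q_m(W_n)/|W_n|$ converges to the intensity of $Q_m$, which tends to $\int bg$ as $m\to\infty$. This proves (3).

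The last assertion holds because strong mixing implies ergodicity. ∎

### A.2. Proof of Theorem 1

*Continuity in $\theta$.* We have

$$\mathcal Fa_n=|W_n|^{-1}\operatorname{Re}\big\{\mathcal F(\mathbf 1_{W_n}f\rho)\overline{\mathcal F(\mathbf 1_{W_n}h\rho)}\big\}.$$

By [A2], Cauchy–Schwarz and Plancherel, $\theta\mapsto\mathcal Fa_n(\cdot;\theta)$ is Lipschitz into $L^1$, uniformly in $n$. By [A3], $\int t\,\mathcal Fa_n(\cdot;\theta)\to\int t\,d\mu_\theta$ for every Schwartz function $t$. Hence

$$\|\varphi_\theta-\varphi_{\theta'}\|_1\le|\mu_\theta-\mu_{\theta'}|(\mathbb R^d)\le C\|\theta-\theta'\|.$$

It is therefore enough to treat general $\varphi_{n,\theta}$ as in the statement.

*Removal of the estimated parameter.* Up to an event of arbitrarily small probability, $\tilde\theta_n$ takes one of a bounded number of values within $O(|W_n|^{-1/2})$ of $\theta^\star$. So we may replace it by a deterministic sequence $\theta_n=\theta^\star+O(|W_n|^{-1/2})$. By [A2] and (2), the first term of $\hat c_n$ is then $c_n^0+o_P(1)$.

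By (2), $\mathrm E|\Delta_n(\xi;\theta^\star)|^2\le C$, and $\Delta_n(\xi;\theta_n)-\Delta_n(\xi;\theta^\star)$ has variance at most $C/|W_n|$. The mean of this difference is

$$m_n(\xi)=|W_n|^{-1/2}\,\mathcal F\big[\mathbf 1_{W_n}\{\rho(\cdot;\theta^\star)/\rho(\cdot;\theta_n)-1\}\big](\xi).$$

It satisfies $|m_n|\le C$ and, by Plancherel, $\int|m_n|^2\le C/|W_n|$. Since $\varphi$ is integrable, it follows that $\int|m_n|^2|\varphi|\to0$. Consequently,

$$\sup_{n,\xi}\mathrm E|J_n(\xi;\theta_n)|<\infty,\qquad\mathrm E\int|J_n(\xi;\theta_n)-J_n(\xi;\theta^\star)|\,|\varphi(\xi)|\,d\xi\to0. \tag{4}$$

The first bound lets us replace $\varphi_{n,\theta_n}$ by $\varphi$. The second lets us replace $\theta_n$ by $\theta^\star$.

*Approximation.* We use a classical argument for integrated periodograms (cf. Hannan, 1973). For even $b\in C_c^\infty$, Fourier inversion gives

$$|W_n|\int J_n\,\mathcal Fb=\sum_{u,v\in\mathbf X_{W_n}}^{\ne}\frac{b(u-v)}{\rho(u)\rho(v)}-2\sum_{u\in\mathbf X_{W_n}}\frac{\int_{W_n}b(u-v)dv}{\rho(u)}+|W_n|\int b\,\omega_n.$$

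By (3), (2) and [A1], we have in probability

$$\int J_n\,\mathcal Fb\to\int bg-2\int b+\int b=\int\mathcal Fb\,\mathcal F\gamma.$$

The even function $\varphi$ can be approximated in $L^1$ by such functions $\mathcal Fb$. The first bound in (4), with $\theta_n=\theta^\star$, and the boundedness of $\mathcal F\gamma$ then give $\int J_n\varphi\to\int\varphi\,\mathcal F\gamma$ in probability. Subtracting (1) completes the proof. ∎

## Appendix B. A construction of random fields

We build a bounded field with a prescribed spectral density. The part of that density lying near a given Lebesgue-null set is repeatedly postponed to larger scales, where it is carried by rare patches that usually miss the observation window.

All fields below are stationary, centred and bounded, with continuous paths. We write $\|Z\|$ for the essential supremum of $|Z(0)|$, and $s_Z$ for the spectral density, that is, the Fourier transform of the covariance. A *layer* is a finite-range field with covariance in $C_c^\infty$. Its spectral density is a nonnegative even Schwartz function. Separately chosen fields are always taken independent, so a finite sum of layers is a layer.

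Put $\kappa(z)=\prod_{i=1}^d(1-|z_i|)_+$ and

$$w(\xi)=\mathcal F(\kappa^2)(\xi)=\prod_{i=1}^d\frac{4(2\pi\xi_i-\sin2\pi\xi_i)}{(2\pi\xi_i)^3}.$$

Then $w$ is smooth, $0<w\le1$, $\int w=1$, and $1/w$ has polynomial growth. A *reserve* is an even, smooth, bounded, integrable function $r$ such that $r\ge cw$ for some $c>0$. It represents spectral density that has not yet been used.

We realize a Cox process driven by $\Lambda$ by projecting the points of a unit Poisson process on $\mathbb R^d\times(0,\infty)$ that lie below the graph of $\Lambda$. For two driving fields this coupling gives

$$P(\text{the two Cox processes differ on }D)\le\mathrm E\min\Big(1,\int_D|\Lambda-\Lambda'|\Big). \tag{5}$$

### B.1. Reduction to finite range

**Lemma 2.** *(a) For $\eta\in(0,1)$ there is $q\in C_c^\infty$ with $1-\eta\le q(0)\le1$ and the following property. For every field $Y$ with covariance $C_Y$ and every $L>0$, there is a finite-range field $Y^L$ with $\|Y^L\|\le\|Y\|$ and covariance $C_Y(z)q(z/L)$. On any ball of radius $L$, the laws of $Y^L$ and $Y$ are within $\eta$ in total variation.*

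*(b) Suppose that $C_Y$ is a Schwartz function, $D$ is bounded and $\eta>0$. Then there is a layer $Y'$ with $\|Y'\|\le\|Y\|$ and $|s_{Y'}-s_Y|\le\eta w$, whose law on $D$ is within $\eta$ of that of $Y$.*

*Proof.* (a) Take a homogeneous Poisson process $\Phi$. For $y\in\Phi$, let $A_y$ be the set of locations at distance less than $R$ from $y$ whose unique nearest point in $\Phi$ is $y$. These cells are open and disjoint. For large $R$, a sufficiently small ball around the origin lies in one cell with probability at least $1-\eta$. After rescaling, we may take this ball to be $\mathcal B(0,2)$.

Let $j$ be an even smooth probability density supported in $\mathcal B(0,1)$, and put $\psi_y=j*\mathbf 1_{A_y}$, so that $\sum_y\psi_y\le1$. Attach independent copies $Y_y$ of $Y$ to the points of $\Phi$ and set

$$Y^L(u)=\sum_{y\in\Phi}\psi_y(u/L)\,Y_y(u).$$

This field is stationary and bounded by $\|Y\|$. It has finite range because $Y^L(u)$ depends only on the marked points within distance $R+1$ of $u/L$. Its covariance is as stated, with $q=j*j*q_0$, where $q_0(z)$ is the probability that $0$ and $z$ lie in the same cell.

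With probability at least $1-\eta$, one $\psi_y$ equals $1$ on $\mathcal B(0,1)$, and then $Y^L=Y_y$ on $\mathcal B(0,L)$. This gives the bounds on $q(0)$ and on the total variation distance.

(b) Apply (a) with $\eta'\le\eta$ so small that $\eta's_Y\le\eta w/2$. As $L\to\infty$, $C_Y\,q(\cdot/L)\to q(0)C_Y$ in the Schwartz topology, and so do the Fourier transforms. Hence $\sup|s_{Y^L}-q(0)s_Y|/w\to0$. Take $Y'=Y^L$ with $L$ large. ∎

### B.2. Hiding a layer

Fix a compact symmetric set $\Gamma$ of Lebesgue measure zero and a finite symmetric measure $\nu\ge0$ with $\nu(\Gamma)=0$.

**Lemma 3.** *Let $r$ be a reserve, $D$ a bounded set and $\delta,\eta\in(0,1)$. There is a layer $Z$ such that $r'=r-s_Z$ is a reserve and*

$$\|Z\|^2\le\frac2\delta\int r,\qquad P(Z\not\equiv0\text{ on }D)\le2\delta,\qquad s_Z\le\eta w\text{ on }\Gamma,\qquad\int r'\,(d\xi+d\nu)\le\eta.$$

*Proof.* Let $r\ge cw$. Choose $t>0$ and a nonzero even $\chi\in C_c^\infty(\mathbb R^d\setminus\Gamma)$ with $0\le\chi\le1-t$ and $\int r(1-\chi)(d\xi+d\nu)\le\eta/2$. Put $s=r\chi$, and consider the random wave

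$$Y(u)=B\Big(\frac2\delta\int s\Big)^{1/2}\cos(2\pi\,\Xi\cdot u+\Psi).$$

Here $B$ is Bernoulli with mean $\delta$, $\Xi$ has density proportional to $s$, $\Psi$ is uniform on $[0,2\pi]$, and the three are independent. Then $s_Y=s$, which vanishes on $\Gamma$, and $r-s\ge tcw$. Moreover, $Y\equiv0$ with probability $1-\delta$. Apply Lemma 2(b) with tolerance $\min\{\delta,\ tc/2,\ \eta/(2+2\nu(\mathbb R^d))\}$. ∎

### B.3. Iteration

The *input* is a layer $V_0$, a reserve $r_0$ and a number $\zeta\in(0,1)$. Put $m=\int r_0$, $n_0=0$ and $D_0=\emptyset$. At stage $k\ge1$, put $\zeta_k=2^{-k-1}\zeta/(1+|D_{k-1}|)$ and perform two steps.

**Step 1.** Choose in any way an integer $n_k>n_{k-1}$ and a layer $Y_k$ such that

$$\|Y_k\|\le\zeta_k,\qquad s_{Y_k}\le\zeta_kw\text{ on }\Gamma,\qquad r_{k-1}-s_{Y_k}\text{ is a reserve.} \tag{6}$$

The choice $Y_k=0$ is always allowed. Put $D_k=D_{k-1}\cup W_{n_k}$.

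**Step 2.** Apply Lemma 3 to $r_{k-1}-s_{Y_k}$ with $D=D_k$, $\delta=2^{-k}$ and $\eta=\min(\zeta_k,8^{-k}m)$, obtaining $Z_k$. Put

$$V_k=V_{k-1}+Y_k+Z_k,\qquad r_k=r_{k-1}-s_{Y_k}-s_{Z_k}.$$

**Lemma 4.** *Whatever the choices in Step 1, the following hold.*

*(a) The layer $V_k-V_0$ has norm at most $\zeta+4\sqrt m$. Its spectral density is $r_0-r_k$, which is at most $\zeta w$ on $\Gamma$. The functions $r_k$ decrease, and $\int r_k\,d\nu\to0$.*

*(b) The fields $V_k$ converge uniformly to a field $V$ with $s_V=s_{V_0}+r_0$.*

*(c) $\mathrm E\min\big(1,\int_{W_{n_k}}|V-V_{k-1}-Y_k|\big)\to0$.*

*(d) For $t>0$ and $t'\ge\|V_0\|+\zeta+4\sqrt m$, the Cox process driven by $t(t'+V)$ is strongly mixing. So is its superposition with any independent stationary finite-range process.*

*Proof.* Since $\int r_{k-1}\le8^{1-k}m$, we have $\|Z_k\|\le2^{2-k}\sqrt m$. Together with $\sum_k2\zeta_k\le\zeta$ and $\int r_k(d\xi+d\nu)\le8^{-k}m$, this gives (a) and (b).

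Outside an event of probability at most $2^{2-k}$, all $Z_i$ with $i\ge k$ vanish on $W_{n_k}$. Also $|W_{n_k}|\sum_{i>k}\|Y_i\|\le2^{-k}$. This gives (c).

For (d), take a set of volume at most $\ell$, and a second set whose distance $R$ from the first exceeds the range of $V_k$. On the first set, replace $V$ by $V_k$. By (5), the point pattern there changes with probability at most $t\ell\|V-V_k\|$. The modified pattern is independent of the original pattern on the second set, because $V-V_k$ is independent of $V_k$. Hence

$$\limsup_{R\to\infty}\alpha(\ell,R)\le2t\ell\|V-V_k\|$$

for every $k$. The same argument applies to the superposition. ∎

## Appendix C. Proofs of the negative results

### C.1. Proof of Theorem 2

By the Hahn decomposition and inner regularity, there is a compact symmetric Lebesgue-null set $\Gamma$ such that the restriction of $\mu$ to $\Gamma$ is nonzero and of one sign. Let $\nu$ be the restriction of $|\mu|$ to $\Gamma^c$.

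A continuous square-integrable covariance function whose Fourier transform takes values in $[0,1]$ is the kernel of a stationary determinantal process (Lavancier et al., 2015). This applies to $\kappa$. The resulting process has intensity $1$, pair correlation $1-\kappa^2$ and product densities at most $1$. It has finite range, because its product densities determine its law and factorize over sets more than $\sqrt d$ apart.

Let $\lambda=\max(6,\bar\rho)$. For a field $V$ with $\|V\|\le5$, superpose this determinantal process and an independent Cox process driven by $\lambda-1+V$. Denote the thinning of the superposition by $\mathbf X[V]$. It has intensity $\rho$ and satisfies

$$\gamma=\lambda^{-2}(C_V-\kappa^2), \tag{7}$$

where $C_V$ is the covariance of $V$.

Run the iteration with $V_0=0$, $r_0=w$, $\zeta=1/2$ and all $Y_k=0$. Then $\|V_k\|\le5$ and $\mathbf X[V_k]\in\mathcal P_{\rm fin}$. By (1) and (7), the process $\mathbf X[V_k]$ satisfies

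$$c_n-c_n^0\to-e_k,\qquad e_k=\lambda^{-2}\int r_k\,d\mu.$$

Since $T_n$ is consistent for $\mathbf X[V_{k-1}]$, we can choose $n_k$ in Step 1 so that, under that process,

$$P\big(|T_{n_k}-c^0_{n_k}+e_{k-1}|>1/k\big)\le1/k. \tag{8}$$

By Lemma 4(a), $r_k$ decreases to a function $r_\infty$ with $r_\infty\ge w/2$ on $\Gamma$, and

$$e_k\to e:=\lambda^{-2}\int_\Gamma r_\infty\,d\mu\ne0.$$

If $f=h$, then $\mu\ge0$ and $e>0$.

The limit field has $s_V=w$. Thus $\mathbf X[V]$ has $g\equiv1$ and $c_n=c_n^0$, and it belongs to $\mathcal P_{\rm mix}$ by Lemma 4(d). By Lemma 4(c) and (5), the total variation distance between $\mathbf X[V]$ and $\mathbf X[V_{k-1}]$ on $W_{n_k}$ tends to zero. So (8) yields $T_{n_k}-c_{n_k}\to-e$ in probability under $\mathbf X[V]$. ∎

### C.2. A uniform boundedness lemma

In Theorems 3 and 4 the stochastic bound may depend on the process. The next lemma produces one bound that survives all stages of the iteration, even when the reserve on $\Gamma$ is much larger than that bound. Its proof is a gliding hump argument.

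Fix a bounded positive function $\rho_0$ and the law of a random variable $\vartheta$ with values in $[1,2]$. For $\|V\|\le1/2$, let $P_V$ be the joint law of $\vartheta$ and the Cox process driven by $\rho_0(\vartheta+V)$, with $\vartheta$ independent of $V$. Take $\nu=0$.

Call an input $(V_0,r_0,\zeta)$ *admissible* if $\|V_0\|+\zeta+4\sqrt m\le1/2$ and $\mathcal Fr_0$ has compact support. If $V$ is a limit field from such an input, then by Lemma 4 the Cox process belongs to $\mathcal P_{\rm mix}$ conditionally on $\vartheta$.

**Lemma 5.** *Suppose that $U_n=O_P(1)$ under $P_V$ for every limit field $V$ from an admissible input. Let $\varepsilon\in(0,1)$, and let $K:\mathbb N\to(0,\infty)$ be any function. Then there are $M\in\mathbb N$ and an admissible input with $r_0\ge K(M)$ on $\Gamma$ such that, for all choices in Step 1 and all $k\ge0$,*

$$\limsup_nP_{V_k}(U_n\le M)>1-\varepsilon. \tag{9}$$

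*Proof.* For an open set $O\supset\Gamma$ and $\beta>0$, call a layer $Z$ *$(M,O,\beta)$-small* if

$$\|Z\|\le\beta,\qquad s_Z\le K(M)+1\text{ everywhere},\qquad s_Z\le\beta w\text{ on }\Gamma\cup O^c.$$

*Claim.* There are $M,O,\beta$ and a layer $V_0$ with $\|V_0\|+\beta\le1/2$ such that every $(M,O,\beta)$-small $Z$ satisfies

$$\limsup_nP_{V_0+Z}(U_n\le M)>1-\varepsilon.$$

Suppose the claim is false. Run the iteration from the admissible input $(0,w/400,1/5)$, for which $\|V_k\|\le2/5$. At stage $k$, let $r_{k-1}\ge cw$, and put $\beta=\min(c/8,\zeta_k/4)$, which is less than $1/10$.

Let $O_1$ be an open ball containing $\Gamma$. Given $O_i$, the negation of the claim provides a $(k,O_i,\beta)$-small layer $Z^{(i)}$ with

$$\liminf_nP_{V_{k-1}+Z^{(i)}}(U_n>k)\ge\varepsilon.$$

Put $O_{i+1}=O_i\cap\{s_{Z^{(i)}}<2\beta w\}$. This set is again open and contains $\Gamma$.

The inequality $s_{Z^{(i)}}\ge2\beta w$ can hold only on $O_i\setminus O_{i+1}$, and these are disjoint subsets of $O_1$. Hence, for $N$ large,

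$$\frac1N\sum_{i=1}^Ns_{Z^{(i)}}\le2\beta w+\frac{K(k)+1}N\mathbf 1_{O_1}\le3\beta w.$$

Let $Y$ be one of $Z^{(1)},\dots,Z^{(N)}$, selected uniformly at random. Then $\|Y\|\le\beta$ and $s_Y\le3\beta w$. We can choose $n_k>n_{k-1}$ with $P_{V_{k-1}+Y}(U_{n_k}>k)\ge3\varepsilon/4$.

Apply Lemma 2(b) to $Y$ on $W_{n_k}$ with tolerance $\min(\beta,\varepsilon/4)$. The resulting layer $Y_k$ has $\|Y_k\|\le\beta$ and $s_{Y_k}\le4\beta w$, so it satisfies (6). Moreover,

$$P_{V_{k-1}+Y_k}(U_{n_k}>k)\ge\varepsilon/2.$$

By Lemma 4(c) and (5), the limit field satisfies $\liminf_kP_V(U_{n_k}>k)\ge\varepsilon/2$. This contradicts the hypothesis and proves the claim.

Now take $M,O,\beta,V_0$ from the claim, and put $\eta=\beta^2/192$ and $\zeta=\beta/2$. As $\Gamma$ is compact, symmetric and null, there is an even $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$, $\chi=1$ on $\Gamma$ and $K(M)\int\chi\le\eta$. As $C_c^\infty$ is dense in the Schwartz space, there is an even real $b\in C_c^\infty$ with $|\mathcal Fb-K(M)\chi|\le\eta w/2$. Set $r_0=\mathcal Fb+\eta w$. Then

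$$K(M)\chi+\eta w/2\le r_0\le K(M)\chi+2\eta w.$$

Thus $r_0$ is a reserve and $r_0\ge K(M)$ on $\Gamma$. Also $4\sqrt m\le4\sqrt{3\eta}=\beta/2$ and $\mathcal Fr_0=b+\eta\kappa^2$, so the input is admissible. By Lemma 4(a) and the upper bound on $r_0$, every $V_k-V_0$ is $(M,O,\beta)$-small. This gives (9). ∎

### C.3. Proof of Theorem 3

Choose a compact symmetric Lebesgue-null set $\Gamma$ with $\mu(\Gamma)>0$. Apply Lemma 5 with $\rho_0=\rho$, $\vartheta=1$ and $K(M)=(M+1)/\mu(\Gamma)$. Run the iteration with $Y_k=0$, using (9) to choose $n_k$ such that $P_{V_{k-1}}(U_{n_k}\le M)>1-\varepsilon$. By Lemma 4(c) and (5),

$$\liminf_kP_V(U_{n_k}\le M)\ge1-\varepsilon.$$

Under $P_V$ we have $\mathcal F\gamma=s_V\ge r_0$. Since $c_n^0\ge0$ and $\mu\ge0$, (1) gives $\liminf_nc_n\ge K(M)\mu(\Gamma)=M+1$. Therefore $\liminf_nP_V(c_n\le U_n)\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

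### C.4. Proof of Theorem 4

Fix $\varepsilon\in(0,1)$. Let $\Gamma=\{0\}$, let $\vartheta$ be uniform on $(1,2)$, and put $U_n=|W_n|^{1/2}|I_n|$. Integrating the stochastic bound over $\vartheta$, by Fatou's lemma and dominated convergence, shows that $U_n$ satisfies the hypothesis of Lemma 5. We use the reserve near the origin to imitate a small change of $\vartheta$. A similar common shock appears in Kojevnikov and Song (2023).

*A nearly constant layer.* Apply Lemma 2(a), with $L=1$ and tolerance $\varepsilon/2$, to a spatially constant field uniformly distributed on $[-1,1]$. Call the resulting layer $S_0$. Put

$$S(u)=S_0(u)-S_0(u+z_0),$$

where $\|z_0\|$ exceeds the range of $S_0$ by more than $2$. Then $S$ is a layer with $s_S(0)=0$. On any unit ball, its law is within $\varepsilon$ of that of a random constant $\tau$, where $|\tau|\le2$ and $\tau$ has a density bounded by $1/2$.

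Let $L_n=\operatorname{diam}W_n$, $A=\sup_nL_n^d/|W_n|$ and $H(M)=(M/\varepsilon)^2A\sup s_S$. Apply Lemma 5 with $K(M)=H(M)+3$. For the resulting $M$, put $\sigma=M/\varepsilon$ and

$$Y^{(n)}(u)=\sigma|W_n|^{-1/2}S(u/L_n).$$

Its spectral density is $\sigma^2L_n^d|W_n|^{-1}s_S(L_n\xi)$. This vanishes at $0$ and is at most $H(M)$.

*The choice in Step 1.* By Lemma 4(a), $r_{k-1}(0)>H(M)+2$. Hence $r_{k-1}-s_{Y^{(n)}}\ge1\ge w$ on a neighbourhood of $0$ that does not depend on $n$. Outside this neighbourhood, $s_{Y^{(n)}}/w\to0$ uniformly, because $s_S$ is a Schwartz function and $L_n\to\infty$. Also $\|Y^{(n)}\|\to0$.

So $Y^{(n)}$ satisfies (6) for all large $n$. By (9), we may choose such an $n_k>n_{k-1}$ with $P_{V_{k-1}}(U_{n_k}\le M)>1-\varepsilon$. Put $Y_k=Y^{(n_k)}$, and let $V$ be the limit field.

*Coverage.* Write $\delta_k=\sigma|W_{n_k}|^{-1/2}$. Take $\tau$ independent of $(\vartheta,V_{k-1})$, put $\vartheta'=\vartheta+\delta_k\tau$, and let $\mathbf X'$ be the Cox process driven by $\rho_0(\vartheta'+V_{k-1})$. By Lemma 4(c), (5) and the choice of $S$, the law of $(\vartheta,\mathbf X_{W_{n_k}})$ under $P_V$ is within $\varepsilon+o(1)$ of that of $(\vartheta'-\delta_k\tau,\mathbf X'_{W_{n_k}})$.

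The law of $(\vartheta',\tau)$ is within $2\delta_k$ of the law under which $\vartheta'$ is uniform on $(1,2)$ and independent of $\tau$. Under the latter, $(\vartheta',\mathbf X')$ has law $P_{V_{k-1}}$ and is independent of $\tau$. The event $\vartheta'-\delta_k\tau\in I_{n_k}$ then confines $\tau$ to an interval of length $U_{n_k}/\sigma$ that is independent of $\tau$. Its probability is at most $\varepsilon+M/(2\sigma)=3\varepsilon/2$. Therefore

$$\limsup_k\int_1^2P_V(\theta\in I_{n_k}\mid\vartheta=\theta)\,d\theta\le5\varepsilon/2.$$

By Fatou's lemma there is $\theta^\star\in(1,2)$ such that the Cox process driven by $\rho_0(\theta^\star+V)$ satisfies $\liminf_nP(\theta^\star\in I_n)\le3\varepsilon$. This process belongs to $\mathcal P_{\rm mix}$, and $\varepsilon$ was arbitrary. ∎

## References

Adams, T.M., Nobel, A.B., 1998. On density estimation from ergodic processes. Ann. Probab. 26, 794–804.

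Baddeley, A., Møller, J., Waagepetersen, R., 2000. Non- and semi-parametric estimation of interaction in inhomogeneous point patterns. Stat. Neerl. 54, 329–350.

Baddeley, A., Silverman, B.W., 1984. A cautionary example on the use of second-order methods for analyzing point patterns. Biometrics 40, 1089–1093.

Biscio, C.A.N., Waagepetersen, R., 2019. A general central limit theorem and a subsampling variance estimator for α-mixing point processes. Scand. J. Stat. 46, 1168–1190.

Björklund, M., 2026. Generic point processes are intermittently hyperuniform and maximally rigid. arXiv:2611.01975.

Coeurjolly, J.-F., Guan, Y., 2014. Covariance of empirical functionals for inhomogeneous spatial point processes when the intensity has a parametric form. J. Statist. Plann. Inference 155, 79–92.

Grenander, U., 1954. On the estimation of regression coefficients in the case of an autocorrelated disturbance. Ann. Math. Statist. 25, 252–272.

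Guan, Y., Loh, J.M., 2007. A thinned block bootstrap variance estimation procedure for inhomogeneous spatial point patterns. J. Amer. Statist. Assoc. 102, 1377–1386.

Hannan, E.J., 1973. The asymptotic theory of linear time-series models. J. Appl. Probab. 10, 130–145.

Heinrich, L., Prokešová, M., 2010. On estimating the asymptotic variance of stationary point processes. Methodol. Comput. Appl. Probab. 12, 451–471.

Herrndorf, N., 1983. Stationary strongly mixing sequences not satisfying the central limit theorem. Ann. Probab. 11, 809–813.

Kahane, J.-P., 1985. Some Random Series of Functions, second ed. Cambridge University Press.

Kojevnikov, D., Song, K., 2023. Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.

Lavancier, F., Møller, J., Rubak, E., 2015. Determinantal point process models and statistical inference. J. R. Stat. Soc. Ser. B 77, 853–877.

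Mastrilli, G., 2025. Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

Müller, U.K., 2007. A theory of robust long-run variance estimation. J. Econometrics 141, 1331–1352.

Pötscher, B.M., 2002. Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. Econometrica 70, 1035–1065.

Robinson, P.M., 1998. Inference-without-smoothing in the presence of nonparametric autocorrelation. Econometrica 66, 1163–1182.
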